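\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Net}{\mathcal N}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\iu}{\mathrm i}

\title{Localizing general moment changes at the minimax signal strength:
No eigengap and no polynomial loss in the dimension}
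\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $D$-dimensional sub-Gaussian time series of length $n$ whose
joint moments through a fixed order $p$ are piecewise constant and whose
$\alpha$-mixing coefficients decay like $\exp(-c\ell^\gamma)$, $\gamma\geq1$.
Luo et al.\ (2026) localize a moment jump of operator norm $\kappa$ to within
$O_{\Pp}(\kappa^{-2})$. They require an eigengap and a spacing $\Delta$ of
larger order than both $D^2/\kappa^2$ and $D^{(p+1)/2+1/\gamma}/\kappa$.
We attain the same error without an eigengap. For $\gamma>2$, our only signal
requirement is $\Delta\kappa^2\gtrsim D+\log(n/\Delta)$, and we show that it is
necessary at every order $p\geq2$. For $1\leq\gamma\leq2$, the requirement
carries a polylogarithmic factor, which disappears once the jump is
polylogarithmically small. The bounds are nonasymptotic and allow a growing
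number of changes. The main obstacle is that a projection direction must be
learned from both sides of a change, and $\alpha$-mixing does not justify
two-sided sample splitting. We show that a suitably randomized direction is
nevertheless almost independent of the observations near the change.
\end{abstract}

\section{Introduction}

A change in a multivariate time series may leave the mean and the covariance
intact and appear only in the skewness, the kurtosis, or a higher joint moment.
There are of order $D^p$ moments of order $p$ in dimension $D$, so one might
expect the amount of data needed between consecutive changes to grow like a
power of $D$ that increases with $p$. The guarantees of \citet{Luo2026} have
this form. This paper shows that a spacing essentially proportional to $D$ is
enough, whatever the order.

We work in the model of \citet{Luo2026}. Let $X_1,\ldots,X_n\in\R^D$ be the
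observations, fix an integer $p\geq2$, and put
\[
Y_t=(1,X_t^\top)^\top\in\R^{D+1},\qquad \mathcal M_t=\E Y_t^{\otimes p}.
\]
The entries of $\mathcal M_t$ are the joint moments of $X_t$ of order at most
$p$. There are unknown integers $K\geq1$ and
$0=\eta_0<\eta_1<\cdots<\eta_K<\eta_{K+1}=n$ such that
$\mathcal M_t\neq\mathcal M_{t+1}$ exactly when
$t\in\{\eta_1,\ldots,\eta_K\}$. The $k$th change has jump tensor, jump size
and local spacing
\[
\Theta_k=\mathcal M_{\eta_k}-\mathcal M_{\eta_k+1},\qquad
\kappa_k=\norm{\Theta_k}_{\op},\qquad
r_k=\min\{\eta_k-\eta_{k-1},\,\eta_{k+1}-\eta_k\}.
\]
Write $\kappa_{\min}=\min_k\kappa_k$ and $\Delta_{\min}=\min_kr_k$. All of
these quantities, as well as $D$ and $K$, may vary with $n$. Our conditions on
the tails and the dependence are those of \citet[Assumption~1]{Luo2026}.

\begin{assumption}
\label{ass:data}
\leavevmode
\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=*,itemsep=4pt]
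\item \textbf{Tails.} For some $\sigma\geq1$, we have
$\norm{v^\top X_t}_{L^q}\leq\sigma\sqrt q$ for all $t$, all
$v\in\Sph^{D-1}$ and all $q\geq1$.
\item \textbf{Dependence.} For some fixed $b_0,b_1>0$ and
$\gamma\in[1,\infty]$, the coefficients in \eqref{eq:alpha} satisfy
$\alpha(\ell)\leq b_0\exp(-b_1\ell^\gamma)$ for all $\ell\geq1$. The value
$\gamma=\infty$ stands for independent observations.
\end{enumerate}
\end{assumption}

The main localization result of \citet[Theorem~2]{Luo2026} states that, for
fixed $K$, their estimators satisfy
$\max_k\kappa_k^2\sigma^{-2p}\abs{\widehat\eta_k-\eta_k}=O_{\Pp}(1)$, provided that
\begin{align}
\frac{\Delta_{\min}\kappa_{\min}^2}{\sigma^{2p}D(D+\log n)}\to\infty
\qquad\text{and}\qquad
\frac{\Delta_{\min}\kappa_{\min}}{\sigma^p\sqrt D\,(D+\log n)^{p/2+1/\gamma}}\to\infty.
\label{eq:old}
\end{align}
It also requires an eigengap: the function
$u\mapsto\abs{\ip{\Theta_k}{u^{\otimes p}}}$ must have a unique maximizer on
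the sphere, up to sign, and must decrease quadratically away from it. This
excludes, for instance, an equal increase in the variances of two coordinates
when $p=2$. They prove that the error $\sigma^{2p}/\kappa_k^2$ is optimal. We
determine how strong the signal has to be for this error to be attainable.

\subsection{Related literature}

For covariance changes in independent observations, \citet{WangYuRinaldo2021}
obtain the error $\sigma^4\kappa_{\min}^{-2}\log n$ when
$\Delta_{\min}\kappa_{\min}^2/\sigma^4\gtrsim D\log n$, with no eigengap, and
show that a signal of order $D$ is necessary. Following
\citet{WangSamworth2018}, they estimate a direction on one part of the sample
and project the other part onto it. We use the same general plan.
\citet{Moen2024} studies minimax testing for a single covariance change.
Thresholds involving $\log(n/r_k)$ in place of $\log n$ appear in
\citet{Verzelen2023} and \citet{Pilliat2023}; the latter aggregate local tests
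and also treat covariance matrices under independence. Our preliminary search
is a version of the seeded intervals of \citet{Kovacs2023} with the selection
rule of \citet{Baranowski2019}.

For i.i.d.\ data, the sample moment tensor is known to be suboptimal when
$p>2$, and trimmed estimators reach or nearly reach the rate $\sqrt{D/n}$
\citep{Mendelson2021,Oliveira2026}. We use medians of means over a net, a
standard device \citep{LugosiMendelson2019}; see \citet{Li2023} for medians of
means in change-point testing. To analyze them under mixing, we adapt the
Cantor-type blocking of \citet{Merlevede2009}.

Sample splitting with training data on both sides of the evaluation window has
been justified under $\beta$-mixing \citep{Semenova2017} and under functional
dependence conditions \citep{Qian2024}. \citet{Lunde2019} treats a one-sided
split by a dependent Lindeberg method. These arguments do not cover our
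setting. The coefficient $\alpha$ compares only a past with a future, and there
are $\alpha$-mixing sequences whose remote past and remote future together
determine the present \citep{Burton1996}. Our randomized direction is an
instance of the exponential mechanism of \citet{McSherryTalwar2007}. The idea
that such stable selection protects later inference is due to
\citet{Dwork2015}. \citet{Kontorovich2022} extend it to dependent data under a
condition on the law of each observation given all the others. Our analysis
instead uses a Lindeberg replacement, in the spirit of \citet{Chatterjee2006},
ordered so that only one-sided mixing is ever needed.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{Optimal error under a minimal signal.}
For $\gamma>2$, Theorem~\ref{thm:main} replaces \eqref{eq:old} by
$\Delta_{\min}\kappa_{\min}^2/\sigma^{2p}\gtrsim D+\log(n/\Delta_{\min})$.
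For $1\leq\gamma\leq2$, it loses at most a polylogarithmic factor. As an
example, take $K$ fixed, $D\geq\log n$ and $\kappa_{\min}\asymp\sigma^p$.
The required spacing falls from $D^{\max\{2,(p+1)/2+1/\gamma\}}$ to $D$ when
$\gamma>2$, and to $D\log^{3/\gamma}D$ otherwise.

\item \textbf{Arbitrary jump tensors and many changes.}
No eigengap is assumed, each jump is compared only with its own local spacing,
and the errors have exponential or nearly exponential tails. For $\gamma>1$,
simultaneous localization of $K$ changes costs a factor $\log(K+1)$.

\item \textbf{Two-sided sample splitting under $\alpha$-mixing.}
Proposition~\ref{prop:direction} shows that our fitted direction can be treated
as independent of the window that contains the change. This replaces the
requirement of estimating a particular direction to accuracy $D^{-1/2}$, which
is the origin of both the eigengap and the factors $D$ and $\sqrt D$ in
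\eqref{eq:old}.

\item \textbf{Matching lower bounds.}
Theorem~\ref{thm:lower} shows that neither the threshold
$D+\log(n/\Delta_{\min})$ nor the factor $\log(K+1)$ can be improved, even for
independent data in which only the moments of order exactly $p$ are changed
among those of order at most $p$.
\end{enumerate}

\subsection{Notation}

\textbf{Intervals.} We write $(s,e]=\{s+1,\ldots,e\}$. An interval
\emph{covers} $\eta_k$ if it contains both $\eta_k$ and $\eta_k+1$. It is
\emph{homogeneous} if it covers no change point.

\noindent\textbf{Tensors and scaling.} The bracket $\ip{\cdot}{\cdot}$ is the
entrywise inner product, and $\norm{\mathcal A}_{\op}$ is the supremum of
$\abs{\ip{\mathcal A}{u_1\otimes\cdots\otimes u_p}}$ over unit vectors. Put
$V_t=Y_t/\sigma$ and $\bk_k=\kappa_k/\sigma^p$. Assumption~\ref{ass:data}(A)
and the inequalities of Minkowski and H\"older give
\begin{align}
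\norm{u^\top V_t}_{L^q}\leq\sqrt{2q}\quad(u\in\Sph^D,\ q\geq1),
\qquad \bk_k\leq2(2p)^{p/2}.
\label{eq:moments}
\end{align}

\noindent\textbf{Directions.} Fix a $(2p)^{-1}$-net $\Net\subset\Sph^D$ with
$\abs\Net\leq(1+4p)^{D+1}$ \citep[Corollary~4.2.13]{Vershynin2018}. Set
$\theta_k(u)=\sigma^{-p}\ip{\Theta_k}{u^{\otimes p}}$ and
$\zeta_k=\max_{u\in\Net}\abs{\theta_k(u)}$. By Banach's theorem on symmetric
tensors \citep[see][]{FriedlandLim2018}, the maximum of $\abs{\theta_k}$ over
$\Sph^D$ is $\bk_k$. Changing one factor of $u^{\otimes p}$ at a time shows
that $\theta_k$ is $p\bk_k$-Lipschitz on $\Sph^D$. Hence
\begin{align}
\bk_k/2\leq\zeta_k\leq\bk_k.
\label{eq:net}
\end{align}

\noindent\textbf{Temporal dependence.} For sigma-fields $\mathcal F$ and
$\mathcal G$, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of
$\abs{\Pp(A\cap B)-\Pp(A)\Pp(B)}$ over $A\in\mathcal F$, $B\in\mathcal G$, and let
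\begin{align}
\alpha(\ell)=\sup_s\alpha\{\sigma(X_t:t\leq s),\sigma(X_t:t\geq s+\ell)\}.
\label{eq:alpha}
\end{align}
For $x\geq1$, put $\Gamma(x)=1$ if $\gamma>1$ and $\Gamma(x)=\log(ex)$ if
$\gamma=1$.

\noindent\textbf{Confidence level and constants.} Given $\delta\in(0,1/2]$, put
\[
H(m)=D+\log\frac{n}{\delta m},\qquad H_k=H(r_k).
\]
The letters $c,C$ denote positive constants that depend only on
$p,\gamma,b_0,b_1$ and may change between occurrences. The procedure uses tuning
constants $A_1,A_2,A_3,c_1,c_2,A_4,A_5,A_6$ with the same dependence. They are
fixed in this order in the proofs, with the $A_i\geq1$ large and the $c_i$
small. The constants $C_{\mathrm I}$ and $C_{\mathrm{II}}$ in the signal
conditions are chosen last.

\section{Change-point localization}

The procedure has two stages. Section~\ref{sec:pre} finds the number of changes
and places each one within a small fraction of its local spacing.
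Section~\ref{sec:ref} learns a direction away from each change and uses it to
classify short blocks near the change. Section~\ref{sec:lower} gives the lower
bounds.

\subsection{Preliminary seeded detection}
\label{sec:pre}

A single observation can contribute a term with operator norm of order
$D^{p/2}/m$ to an average of $m$ tensors $V_t^{\otimes p}$. We therefore
estimate each directional moment by a median of means.

Let $N_m=\lceil A_1H(m)\rceil$. Call $m\in\{1,2,4,\ldots\}$ \emph{admissible} if
$A_2N_m\Gamma(N_m)\leq m\leq n$. For such $m$ and integer $j$, define
\[
I_{m,j}=(jm,(j+1)m],\qquad J_{m,j}=((j-1)m,(j+2)m].
\]
For $I=I_{m,j}\subseteq(0,n]$ and $u\in\Net$, average $(u^\top V_t)^p$ over each
of the first $N_m$ consecutive blocks of length $\lfloor m/N_m\rfloor$ in $I$.
Let $\widehat\mu_I(u)$ be the lower median of these $N_m$ averages. Its accuracy
on homogeneous intervals is measured by
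\[
\epsilon(m)=A_3\sqrt{H(m)/m}.
\]
Algorithm~\ref{alg:pre} compares the two outer thirds of each $J_{m,j}$.

\begin{algorithm}[!htb]
\caption{Seeded detection with medians of means}
\label{alg:pre}
\begin{algorithmic}[1]
\State Declare $J_{m,j}\subseteq(0,n]$ active if $m$ is admissible and
\[
\max_{u\in\Net}\abs{\widehat\mu_{I_{m,j-1}}(u)-\widehat\mu_{I_{m,j+1}}(u)}>2\epsilon(m).
\]
\While{some interval is active}
\State Select a shortest active interval $J_{m,j}$ and record the point $jm$.
\State Deactivate every interval that intersects $J_{m,j}$.
\EndWhile
\State \Return the recorded points $\widetilde\eta_1<\cdots<\widetilde\eta_{\widetilde K}$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}
\label{ass:pre}
For a large enough constant $C_{\mathrm I}$ and all $k=1,\ldots,K$,
\[
r_k\geq C_{\mathrm I}H_k\left\{\frac{\sigma^{2p}}{\kappa_k^2}+\Gamma(H_k)\right\}.
\]
\end{assumption}

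When $\gamma>1$, the term $\Gamma(H_k)$ can be absorbed into the constant, by
\eqref{eq:moments}.

\begin{theorem}
\label{thm:pre}
Under Assumptions~\ref{ass:data} and~\ref{ass:pre}, with probability at least
$1-\delta$, the output of Algorithm~\ref{alg:pre} satisfies $\widetilde K=K$ and
$\abs{\widetilde\eta_k-\eta_k}\leq3r_k/100$ for all $k$.
\end{theorem}

The corresponding result of \citet[Theorem~1]{Luo2026} requires
$\Delta_{\min}\kappa_{\min}/\sigma^p\gtrsim(D+\log n)^{p/2+1/\gamma}$. In
Assumption~\ref{ass:pre}, the power of $D$ does not depend on $p$ or $\gamma$.

\subsection{Local refinement}
\label{sec:ref}

Put $\widetilde\eta_0=0$ and $\widetilde\eta_{\widetilde K+1}=n$. The following
three steps are carried out for each $k=1,\ldots,\widetilde K$. If an ingredient
is undefined, for example because an interval is too short, set
$\widehat\eta_k=\widetilde\eta_k$.

\paragraph{Windows.}
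Let $m$ be the largest power of two not exceeding
$\min\{\widetilde\eta_k-\widetilde\eta_{k-1},\widetilde\eta_{k+1}-\widetilde\eta_k\}/6$,
and let $j=\lfloor\widetilde\eta_k/m\rfloor$. The search window and the two
fitting intervals are
\[
W=J_{m,j},\qquad I_-=I_{m,j-3},\qquad I_+=I_{m,j+3}.
\]
A buffer of $m$ observations separates $W$ from each fitting interval. Let $a$
be the largest number of the form $2^i$, $i\in\mathbb Z$, that does not exceed
$\max_{u\in\Net}\abs{\widehat\mu_{I_-}(u)-\widehat\mu_{I_+}(u)}$. It estimates
$\bk_k$ up to a constant factor.

\paragraph{Direction.}
We select $\widehat u\in\Net$ by one of two rules.

\emph{Rule 1, for $\gamma>2$.} Round every coordinate of $V_t$,
$t\in I_-\cup I_+$, to the nearest point of $m^{-3p}\mathbb Z\cap[-m,m]$. Let
$\widehat\mu^\circ_{I_\pm}$ be the medians of means of the rounded data, and let
$\widehat u$ maximize $\lvert\widehat\mu^\circ_{I_-}(u)-\widehat\mu^\circ_{I_+}(u)\rvert$
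over $\Net$. Ties are broken in a fixed manner.

\emph{Rule 2, for $1\leq\gamma\leq2$.} Fix a real-valued trigonometric
polynomial $\Psi(y)=\sum_{\abs l<3p}\beta_le^{\iu ly}$ whose derivatives of
orders $0,\ldots,3p-1$ at zero agree with those of $y^p$. To obtain one, solve
the Vandermonde system for the frequencies $0,\ldots,3p-1$ and take the real
part. Our bounded substitute for $y^p$ is
\[
\phi(y)=\omega^{-p}\Psi(\omega y),\qquad \omega=(c_1a)^{1/(2p)}.
\]
Define the integers
\begin{gather*}
n_1=\lceil A_4H(m)/a^2\rceil,\qquad
R=\lceil\log(624\widetilde Kn_1/\delta)\rceil,\qquad
L=\lceil A_5R^{3/\gamma}\rceil,\\
h=\min\{L,\lceil a^{-1/2}\rceil\},\qquad N=\lceil n_1/h\rceil.
\end{gather*}
In each of $I_-$ and $I_+$, take the first $N$ consecutive stretches of length
$2L$, and keep the first $h$ indices of each stretch. This gives sets $T_-$ and
$T_+$, each made of $N$ blocks separated by lags greater than $L$. With
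$\lambda=c_2a$, draw $\widehat u$ according to
\begin{align}
\Pp(\widehat u=u\mid X_1,\ldots,X_n)\propto\cosh\{\lambda S(u)\},\qquad
S(u)=\sum_{t\in T_-}\phi(u^\top V_t)-\sum_{t\in T_+}\phi(u^\top V_t).
\label{eq:mechanism}
\end{align}
All probabilities below include this randomization.

\paragraph{Location.}
Let $b=\lceil A_6/a^2\rceil$. Starting from its left end, divide $W$ into
$\lfloor3m/b\rfloor$ consecutive blocks of length $b$, ignoring any remainder.
Give the $i$th block the vote $\mathsf v_i=1$ if its average of
$(\widehat u^\top V_t)^p$ is closer to $\widehat\mu_{I_-}(\widehat u)$ than to
$\widehat\mu_{I_+}(\widehat u)$, and $\mathsf v_i=-1$ otherwise. Set
\begin{align}
\widehat\eta_k=(j-1)m+b\,\widehat\imath,\qquad
\widehat\imath=\min\operatorname*{arg\,max}_{0\leq i\leq\lfloor3m/b\rfloor}
\sum_{l=1}^i\mathsf v_l.
\label{eq:refined}
\end{align}

\medskip
Both rules are designed to make $\widehat u$ nearly independent of the data in
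$W$. Under Rule~1, the rounded fitting data take $\exp\{O(m^2\log m)\}$ values,
which is few compared with $1/\alpha(m)$ when $\gamma>2$. This count is too
large when $\gamma\leq2$. Under Rule~2, the law of $\widehat u$ depends
analytically on each single block, and is well approximated by a polynomial of
low degree in that block. This lets us replace the blocks by independent copies
one at a time, from the outside inward.

\begin{assumption}
\label{ass:ref}
For a large enough constant $C_{\mathrm{II}}$ and all $k=1,\ldots,K$,
\[
\frac{r_k\kappa_k^2}{\sigma^{2p}}\geq
C_{\mathrm{II}}\left(D+\log\frac n{\delta r_k}\right)
\left(1+\Lambda_k\sqrt{\frac{\kappa_k}{\sigma^p}}\right),
\qquad
\Lambda_k=\begin{cases}
0,&\gamma>2,\\
\log^{3/\gamma}(KH_k/\delta),&1\leq\gamma\leq2.
\end{cases}
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:ref} hold. For every $z\geq1$, with
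probability at least $1-2\delta-12Ke^{-z}$, we have $\widetilde K=K$ and the
estimators in \eqref{eq:refined} satisfy
\begin{align}
\abs{\widehat\eta_k-\eta_k}\leq
Cz\left\{\frac{\sigma^{2p}}{\kappa_k^2}+\Gamma(z)\right\}
\label{eq:main}
\end{align}
for all $k=1,\ldots,K$. For any single $k$, the probability that
$\widetilde K=K$ and \eqref{eq:main} holds is at least $1-2\delta-12e^{-z}$.
\end{theorem}

Suppose that $\delta=\delta_n\to0$. Then each error is
$O_{\Pp}(\sigma^{2p}/\kappa_k^2)$, however many changes there are. Moreover,
\[
\max_{1\leq k\leq K}\frac{\kappa_k^2}{\sigma^{2p}}\abs{\widehat\eta_k-\eta_k}
=\begin{cases}
O_{\Pp}(1),&\text{if $K$ is bounded},\\
O_{\Pp}\{\log(K+1)\},&\text{if $\gamma>1$}.
\end{cases}
\]

\begin{remark}[Comparison with \eqref{eq:old}]
Let $K$ be fixed and $\delta=1/\log n$, and write $x=D+\log n$. Then
$H_k=O(x)$ and $\Lambda_k=O(\log^3x)$. The first condition in \eqref{eq:old}
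gives $r_k\bk_k^2/x\to\infty$. The geometric mean of the two conditions gives
$r_k\bk_k^{3/2}/x^{1+1/(2\gamma)}\to\infty$. Hence \eqref{eq:old} implies
Assumption~\ref{ass:ref} for large $n$, for every $\gamma\in[1,\infty]$.
Theorem~\ref{thm:main} therefore applies to every sequence of models covered
by \citet[Theorem~2]{Luo2026}, and gives the same error rate.
\end{remark}

\subsection{Minimax lower bound}
\label{sec:lower}

For an integer $\Delta\geq1$, let $\mathcal P_K(\Delta,\kappa)$ consist of the
laws of independent $X_1,\ldots,X_n\in\R^D$ that satisfy
Assumption~\ref{ass:data}(A), have exactly $K$ changes with
$\Delta_{\min}\geq\Delta$ and $\kappa_1=\cdots=\kappa_K=\kappa$, and have
constant moments of all orders below $p$. These laws satisfy
Assumption~\ref{ass:data}(B) for every $\gamma$. Let $d_H$ denote the Hausdorff
distance.

\begin{theorem}
\label{thm:lower}
There are $c_0,c>0$, depending only on $p$, such that the following hold
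whenever $0<\kappa\leq c_0\sigma^p$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\Delta\leq n/4$ and
$\Delta\kappa^2/\sigma^{2p}\leq c\{D+\log(n/\Delta)\}$, then every estimator
$\check E$ taking values in the nonempty subsets of $(0,n]$ satisfies
\[
\sup_{P\in\mathcal P_1(\Delta,\kappa)\cup\mathcal P_2(\Delta,\kappa)}
P\bigl[d_H(\check E,\{\eta_1,\ldots,\eta_K\})\geq n/4\bigr]\geq\frac14.
\]
\item If $2(K+1)\Delta\leq n$, then all estimators
$\check\eta_1,\ldots,\check\eta_K$ satisfy
\[
\sup_{P\in\mathcal P_K(\Delta,\kappa)}
P\left[\max_k\abs{\check\eta_k-\eta_k}\geq
c\min\left\{\Delta,\frac{\sigma^{2p}\log(K+1)}{\kappa^2}\right\}\right]\geq\frac14.
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$ and $\gamma>2$, Theorems~\ref{thm:main} and~\ref{thm:lower}
locate a phase transition at
$\Delta_{\min}\kappa_{\min}^2/\sigma^{2p}\asymp D+\log(n/\Delta_{\min})$. Below
it, the worst-case error is of order $n$. Above it, each change is located to
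within order $\sigma^{2p}/\kappa_k^2$. The same threshold applies for
$1\leq\gamma\leq2$ to jumps with $\kappa_k/\sigma^p\leq\Lambda_k^{-2}$.

\begin{remark}[Limitations]
For $1\leq\gamma\leq2$ and larger jumps, our upper and lower bounds on the
required signal differ by a factor of order at most $\Lambda_k$, and we do not
know the correct power of the logarithm. The procedure takes $\sigma$ and the
mixing parameters as inputs. It searches a net of size exponential in $D$, so
the results are statistical and not computational. We do not derive limiting
distributions under Assumption~\ref{ass:ref}.
\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:pre}}

For a homogeneous interval $I$, let $\mu_I(u)$ be the common value of
$\E(u^\top V_t)^p$ over $t\in I$. Let $\mathcal E$ be the event that
\[
\max_{u\in\Net}\abs{\widehat\mu_I(u)-\mu_I(u)}\leq\epsilon(m)
\]
for all admissible $m$ and all homogeneous $I=I_{m,j}\subseteq(0,n]$.

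\begin{lemma}[Uniform accuracy of the medians]
\label{lem:event}
Under Assumption~\ref{ass:data}, $\Pp(\mathcal E)\geq1-\delta$.
\end{lemma}

\begin{proof}
Take $A_1=2+2\log(1+4p)$ and $A_2=2C_0$, where $C_0$ is the constant in
Lemma~\ref{lem:majority}. Fix $m$, $I$ and $u$. The block length is at least
$m/(2N_m)$, and hence at least both $C_0\Gamma(N_m)$ and $m/\{4A_1H(m)\}$. By
\eqref{eq:moments}, the variance bound \eqref{eq:variance} and Chebyshev's
inequality, a given block average is farther than $\epsilon(m)$ from $\mu_I(u)$
with probability at most $CA_1/A_3^2$. Choose $A_3$ so that this is at most
$e^{-25}$.

If the median is farther than $\epsilon(m)$ from $\mu_I(u)$, then so are at
least half of the block averages. Lemma~\ref{lem:majority}(a), with $s=1$,
bounds the probability of this by $e^{-N_m}$. Since
$\abs\Net\leq(1+4p)^{2D}$, we have
$\abs\Net e^{-N_m}\leq e^{-2H(m)}\leq(\delta m/n)^2$. Summing over the at most
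$n/m$ intervals at each dyadic scale gives
\[
\Pp(\mathcal E^c)\leq\sum_m\delta^2m/n\leq2\delta^2\leq\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
We show that the conclusion holds on $\mathcal E$.

\medskip\noindent\textbf{Step 1: The initially active intervals.}
If $J_{m,j}$ is homogeneous, its statistic is at most $2\epsilon(m)$. Thus every
active interval covers a change.

For each $k$, let $m_k$ be the power of two in $(r_k/200,r_k/100]$. Then
$H(m_k)\leq7H_k$. For large $C_{\mathrm I}$, Assumption~\ref{ass:pre} and
\eqref{eq:net} show that $m_k$ is admissible and $4\epsilon(m_k)<\zeta_k$.
Choose $j$ with $\eta_k\in I_{m_k,j}$ and put $J_k^*=J_{m_k,j}$. The outer
thirds of $J_k^*$ lie in $(\eta_{k-1},\eta_k]$ and $(\eta_k,\eta_{k+1}]$. Its
statistic is therefore at least $\zeta_k-2\epsilon(m_k)>2\epsilon(m_k)$, so
$J_k^*$ is active.

\medskip\noindent\textbf{Step 2: The selections.}
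We match each selected interval to a change, and maintain two properties: no
active interval covers a matched change, and $J_l^*$ is active for every
unmatched $\eta_l$. Both hold initially.

Suppose that they hold when $J$ is selected. Then $J$ covers an unmatched change
$\eta_k$, to which we match it. Since $J_k^*$ is active,
$\abs J\leq\abs{J_k^*}\leq3r_k/100$. All points of $J$, including the recorded
one, are thus within $3r_k/100$ of $\eta_k$. Every interval that covers $\eta_k$
meets $J$ and is deactivated. For $l\neq k$, the points of $J_l^*$ are within
$3r_l/100$ of $\eta_l$, while $\abs{\eta_k-\eta_l}\geq\max\{r_k,r_l\}$. Hence
$J_l^*$ does not meet $J$, and both properties persist.

It follows that the loop stops after exactly $K$ selections. The same distance
comparison shows that the recorded points have the same order as the changes to
which they are matched.
\end{proof}

\section{Proofs for Section~\ref{sec:ref}}

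Assumptions~\ref{ass:data} and~\ref{ass:ref} are in force throughout this
appendix. We have $\bk_k\leq C$, and $\Lambda_k\geq c\Gamma(H_k)$ when
$\gamma=1$. Consequently,
\begin{align}
r_k\geq cC_{\mathrm{II}}H_k\{\bk_k^{-2}+\Gamma(H_k)\},
\label{eq:implied}
\end{align}
and Assumption~\ref{ass:pre} holds when $C_{\mathrm{II}}$ is large.

\subsection{Reduction to deterministic windows}

Let $\mathcal C_k$ be the set of triples $(m,j,a)$, with $m$ and $a$ integer
powers of two and $j$ an integer, such that
\[
r_k/13<m\leq r_k/5,\qquad (j-1)m<\eta_k<(j+2)m,\qquad \zeta_k/3<a\leq4\zeta_k/3.
\]
This set is deterministic and has at most $2\cdot3\cdot2=12$ elements.

\begin{lemma}[Fitting intervals and search window]
\label{lem:windows}
For every $(m,j,a)\in\mathcal C_k$, the scale $m$ is admissible and
\[
H_k\leq H(m)\leq4H_k,\qquad \epsilon(m)\leq\zeta_k/32,\qquad
I_-\subseteq(\eta_{k-1},\eta_k],\qquad I_+\subseteq(\eta_k,\eta_{k+1}].
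\]
On $\mathcal E$, the triple computed in Section~\ref{sec:ref} belongs to
$\mathcal C_k$.
\end{lemma}

\begin{proof}
The bounds on $H(m)$ follow from $H_k\geq1$ and $\log13<3$. Admissibility and
the bound on $\epsilon(m)$ then follow from \eqref{eq:net} and
\eqref{eq:implied}. The inclusions hold because
\[
\eta_k-r_k<(j-3)m<(j-2)m<\eta_k<(j+3)m<(j+4)m<\eta_k+r_k.
\]

On $\mathcal E$, the proof of Theorem~\ref{thm:pre} shows that each estimated
segment length is between $0.94$ and $1.06$ times the true length. The computed
$m$ thus lies in $(0.94r_k/12,1.06r_k/6]\subseteq(r_k/13,r_k/5]$. As
$jm\leq\widetilde\eta_k<(j+1)m$ and $\abs{\widetilde\eta_k-\eta_k}<m$, the
condition on $j$ holds. The maximum that defines $a$ is then within
$2\epsilon(m)\leq\zeta_k/16$ of $\zeta_k$, which gives
$15\zeta_k/32<a\leq17\zeta_k/16$.
\end{proof}

\subsection{Accuracy and near independence of the direction}

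Call $u\in\Net$ \emph{good} for the $k$th change if
$\abs{\theta_k(u)}\geq\zeta_k/2$. Put
\[
\delta_k=\frac\delta2\left(\frac{r_k}n+\frac1K\right),
\qquad\text{so that}\qquad\sum_{k=1}^K\delta_k\leq\delta.
\]
Given events $(E_u)_{u\in\Net}$, write
$E_{\widehat u}=\bigcup_u(\{\widehat u=u\}\cap E_u)$.

\begin{proposition}[Two-sided sample splitting]
\label{prop:direction}
Fix $(m,j,a)\in\mathcal C_k$. Let $\widehat u$ be computed with this triple and
with $K$ in place of $\widetilde K$. For any events
$E_u\in\sigma(X_t:t\in W)$, $u\in\Net$,
\[
\Pp\bigl[\mathcal E\cap\bigl(\{\widehat u\text{ is not good}\}\cup E_{\widehat u}\bigr)\bigr]
\leq\max_{u\in\Net}\Pp(E_u)+\frac{\delta_k}{12}.
\]
\end{proposition}

\begin{proof}[Proof for Rule 1]
By \eqref{eq:implied}, $m/H_k$ exceeds any prescribed constant when
$C_{\mathrm{II}}$ is large. In particular, $D+1\leq m$. Markov's inequality and
\eqref{eq:moments} with $q=m$ show that, except with probability $2m^2e^{-m}$,
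all coordinates of $V_t$, $t\in I_-\cup I_+$, lie in $[-m,m]$. In that case,
rounding changes each $(u^\top V_t)^p$, and hence each median, by at most
\[
p\,m^{3(p-1)/2}m^{1/2-3p}\leq1/m\leq\epsilon(m).
\]
If $\mathcal E$ also holds, then
$\widehat\mu^\circ_{I_-}-\widehat\mu^\circ_{I_+}$ is within
$4\epsilon(m)\leq\zeta_k/8$ of $\theta_k$ on $\Net$, so $\widehat u$ is good.

Let $V_-^\circ$ and $V_+^\circ$ denote the rounded data on the two fitting
intervals. Each takes at most $M_\circ=\exp(Cm^2\log m)$ values, and
$\widehat u=u(V_-^\circ,V_+^\circ)$ for a deterministic function $u$. Two
applications of \eqref{eq:alpha} give, for all values $x$ and $y$,
\[
\Pp\bigl(V_-^\circ=x,\ E_{u(x,y)},\ V_+^\circ=y\bigr)
\leq\Pp(V_-^\circ=x)\,\Pp(E_{u(x,y)})\,\Pp(V_+^\circ=y)+2\alpha(m).
\]
Summing yields $\Pp(E_{\widehat u})\leq\max_u\Pp(E_u)+2M_\circ^2\alpha(m)$.
Since $\gamma>2$ and $m/H_k$ is large,
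\[
2m^2e^{-m}+2M_\circ^2\alpha(m)\leq e^{-m/2}\leq e^{-5H_k}
\leq\frac{\delta r_k}{24n}\leq\frac{\delta_k}{12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for Rule 2]
Note that $\bk_k/6<a\leq4\bk_k/3\leq C$.

\medskip\noindent\textbf{Step 1: The function $\phi$.}
The derivative of $\Psi(y)-y^p$ of order $3p$ is bounded, and the lower ones
vanish at zero. Taylor's theorem gives
$\abs{\phi(y)-y^p}\leq Cc_1a\abs y^{3p}$ for all real $y$. By
\eqref{eq:moments}, we can fix $c_1$ so that $\omega\leq1$ and, for all $u$ and $t$,
\begin{align}
\abs{\E\phi(u^\top V_t)-\E(u^\top V_t)^p}\leq\zeta_k/64,
\qquad\norm{\phi(u^\top V_t)}_{L^4}\leq C.
\label{eq:bias}
\end{align}
For $x=(x_1,\ldots,x_h)\in(\R^{D+1})^h$, put
$g_u(x)=\lambda\sum_{t=1}^h\phi(u^\top x_t)$. In the norm $\norm\cdot_*$
defined in \eqref{eq:wiener}, which dominates the supremum norm,
\begin{align}
\norm{g_u}_*\leq\lambda h\,\omega^{-p}\sum_l\abs{\beta_l}e^{\abs l}
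\leq Cc_2h\sqrt a\leq\frac13
\label{eq:influence}
\end{align}
for small $c_2$, because $h\sqrt a\leq1+\sqrt a\leq C$.

\medskip\noindent\textbf{Step 2: Accuracy with independent blocks.}
For each of the $2N$ blocks in $T_-\cup T_+$, take a copy of its data. Let the
copies be independent of each other and of the observations. Define $S^*$ and
$u^*$ from the copies as in \eqref{eq:mechanism}, and put $n_0=Nh\geq n_1$.

By \eqref{eq:bias}, $\abs{\E S^*(u)-n_0\theta_k(u)}\leq n_0\zeta_k/32$. The
variable $\lambda\{S^*(u)-\E S^*(u)\}$ is a sum of $2N$ independent centered
terms. Each is bounded by $2/3$ in absolute value, by \eqref{eq:influence}, and
has variance at most $C\lambda^2h$, by \eqref{eq:bias} and \eqref{eq:variance}.
Since $e^y\leq1+y+y^2$ for $\abs y\leq1$, Chernoff's bound gives
\[
\Pp\{\abs{S^*(u)-\E S^*(u)}>n_0\zeta_k/32\}
\leq2\exp(C\lambda^2n_0-\lambda n_0\zeta_k/32)
\leq2\exp(-\lambda n_0\zeta_k/64),
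\]
where we have fixed $c_2$ small enough that $C\lambda\leq\zeta_k/64$.

Suppose that none of these $\abs\Net$ deviations occurs. Then
$\max_u\abs{S^*(u)}\geq15n_0\zeta_k/16$, whereas
$\abs{S^*(u)}\leq9n_0\zeta_k/16$ for every $u$ that is not good. Each such $u$
is then drawn with conditional probability at most
$2\exp(-3\lambda n_0\zeta_k/8)$. Finally,
$\lambda n_0\zeta_k\geq3c_2A_4H_k/4$. Taking $A_4$ large, we obtain
\begin{align}
\Pp(u^*\text{ is not good})\leq4\abs\Net\exp(-\lambda n_0\zeta_k/64)
\leq\frac{\delta r_k}{24n}.
\label{eq:independent-accuracy}
\end{align}
We also take $A_4$ large enough that $n_1\geq D+1$ and $n_1\sqrt a\geq1$.

\medskip\noindent\textbf{Step 3: The gaps.}
Let $M=h(D+1)$. Since $D+1\leq e^R$ and $h\leq L\leq2A_5R^3$, we have
$\log(3MR)\leq\{5+\log(6A_5)\}R$. Also $\alpha(L)\leq b_0\exp(-b_1A_5R^3)$. We
can therefore fix $A_5$ so that
\begin{align}
96\,\alpha(L)^{1/2}(3MR)^{110R^2}\leq e^{-R}.
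\label{eq:gap}
\end{align}

We check that the $N$ stretches fit in a fitting interval. Using
$L/h\leq\max\{1,L\sqrt a\}$ and $n_1\sqrt a\geq1$,
\[
2LN\leq2L+2n_1L/h\leq4n_1(1+L\sqrt a).
\]
Here $n_1\leq CH_k/\bk_k^2$, so
$R\leq C\{\log(KH_k/\delta)+\abs{\log\bk_k}\}$. The function
$\sqrt y\,\abs{\log y}^{3/\gamma}$ is bounded on $(0,C]$, and hence
$L\sqrt a\leq C(1+\Lambda_k\sqrt{\bk_k})$. By Assumption~\ref{ass:ref},
\[
2LN\leq CH_k\bk_k^{-2}\bigl(1+\Lambda_k\sqrt{\bk_k}\bigr)
\leq Cr_k/C_{\mathrm{II}}\leq m.
\]
In particular, $L\leq m$, so every block is also separated from $W$ by a lag
greater than $L$.

\medskip\noindent\textbf{Step 4: Replacement from the outside inward.}
Put $E'_u=E_u$ if $u$ is good, and let $E'_u$ be the whole sample space
otherwise. The event in the proposition is contained in $E'_{\widehat u}$, and
\begin{align}
\Pp(E'_{\widehat u})=\E\,
\frac{\sum_u\mathbf 1_{E'_u}\cosh\{\lambda S(u)\}}{\sum_u\cosh\{\lambda S(u)\}}.
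\label{eq:ratio}
\end{align}
In this expression, replace the blocks by their copies one at a time. First
replace those of $T_-$ from left to right, and then those of $T_+$ from right to
left.

Consider one replacement. Let $Z$ collect the vectors $V_t$ in the current
block, and let $Z'$ be its copy. Let $\mathcal G$ be generated by the data in
$W$, the other blocks not yet replaced, and the copies already inserted. By the
order of replacement, the original observations in this list all lie on one side
of the current block, at lags greater than $L$. The inserted copies are
independent of all the observations. Conditioning on them shows that
$\alpha(\sigma(Z),\mathcal G)\leq\alpha(L)$. Moreover, $Z'$ is independent of
$\mathcal G$.

Expand each hyperbolic cosine into two exponentials. The ratio in
\eqref{eq:ratio} equals $f(Z)$ before this replacement and $f(Z')$ after it, where
\[
f(x)=\frac{\sum_{u\in\Net}\sum_{s=\pm1}\pi_{u,s}\mathbf 1_{E'_u}e^{sg_u(x)}}
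{\sum_{u\in\Net}\sum_{s=\pm1}\pi_{u,s}e^{sg_u(x)}}
\]
and the $\pi_{u,s}$ are nonnegative $\mathcal G$-measurable weights with sum
one. By \eqref{eq:influence} and submultiplicativity,
$\norm{e^{sg_u}-1}_*\leq e^{1/3}-1<1/2$. The numerator thus has norm at most
$3/2$. The denominator is within $1/2$ of the constant $1$, so its reciprocal is
a geometric series with norm at most $2$. Hence $\norm f_*\leq3$. These series
also show that the coefficients of $f$ are $\mathcal G$-measurable, and that its
frequencies lie in the countable group generated by the frequencies of the $g_u$.

Lemma~\ref{lem:decoupling} and \eqref{eq:gap} now give
$\abs{\E f(Z)-\E f(Z')}\leq13e^{-R}$. There are $2N\leq2n_1$ replacements, so
\[
\abs{\Pp(E'_{\widehat u})-\Pp(E'_{u^*})}\leq26n_1e^{-R}\leq\frac\delta{24K}.
\]
Since $u^*$ is independent of the data in $W$,
$\Pp(E'_{u^*})\leq\max_u\Pp(E_u)+\Pp(u^*\text{ is not good})$. Combining these
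bounds with \eqref{eq:independent-accuracy} proves the proposition.
\end{proof}

\subsection{Proof of the localization bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps~1 and~2, fix $k$ and a triple $(m,j,a)\in\mathcal C_k$, and run the
refinement with this triple and with $K$ in place of $\widetilde K$.

\medskip\noindent\textbf{Step 1: A fixed direction.}
Call a voting block \emph{$u$-atypical} if its average of $(u^\top V_t)^p$ is
farther than $\zeta_k/8$ from its expectation. By \eqref{eq:variance} and
Chebyshev's inequality, this has probability at most $C/(b\zeta_k^2)\leq C/A_6$.
Choose $A_6$ so that this is at most $e^{-25}$.

Put $i_0=\lfloor\{\eta_k-(j-1)m\}/b\rfloor$. The blocks with $i\leq i_0$ lie in
$(\eta_{k-1},\eta_k]$, and those with $i\geq i_0+2$ lie in
$(\eta_k,\eta_{k+1}]$. Let $l_*=\lceil C_*z\{1+\Gamma(z)/b\}\rceil$, with $C_*$
from Lemma~\ref{lem:majority}. Let $E_u$ be the event that, for some $l\geq l_*$,
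at least half of the blocks are $u$-atypical in one of the ranges
\[
\{i_0-l+1,\ldots,i_0\}\qquad\text{or}\qquad\{i_0+2,\ldots,i_0+l+1\}.
\]
Only ranges contained in $\{1,\ldots,\lfloor3m/b\rfloor\}$ are considered, so
$E_u\in\sigma(X_t:t\in W)$. Applying Lemma~\ref{lem:majority}(b) on each side
gives $\Pp(E_u)\leq e^{-z}$.

\medskip\noindent\textbf{Step 2: The fitted direction.}
Suppose that $\mathcal E$ holds, that $\widehat u$ is good, and that
$E_{\widehat u}$ fails. Take a block with $i\leq i_0$ that is not
$\widehat u$-atypical. Its average is within $\zeta_k/8+\zeta_k/32=5\zeta_k/32$
of $\widehat\mu_{I_-}(\widehat u)$, and at distance at least
$\zeta_k/2-5\zeta_k/32=11\zeta_k/32$ from $\widehat\mu_{I_+}(\widehat u)$. It
therefore votes $1$. In the same way, a block with $i\geq i_0+2$ that is not
$\widehat u$-atypical votes $-1$.

If $\widehat\imath=i_0-l$ with $l\geq1$, then
$\sum_{i=i_0-l+1}^{i_0}\mathsf v_i\leq0$ by \eqref{eq:refined}. At least half of
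these blocks are then $\widehat u$-atypical, which forces $l<l_*$. If
$\widehat\imath=i_0+1+l$ with $l\geq1$, then
$\sum_{i=i_0+2}^{i_0+l+1}\mathsf v_i\geq0$, and again $l<l_*$. In all cases,
\[
\abs{\widehat\eta_k-\eta_k}\leq l_*b\leq Cz\{\bk_k^{-2}+\Gamma(z)\}.
\]
By Proposition~\ref{prop:direction}, the probability that $\mathcal E$ holds and
this bound fails is at most $e^{-z}+\delta_k/12$.

\medskip\noindent\textbf{Step 3: Union bound.}
On $\mathcal E$, we have $\widetilde K=K$, and the computed triple is one of the
at most $12$ elements of $\mathcal C_k$, by Lemma~\ref{lem:windows}. Generate the
draws in \eqref{eq:mechanism} for all triples from one auxiliary uniform
variable. On $\mathcal E$, the actual estimator then coincides with one of the
estimators just analyzed. Hence the probability that $\mathcal E$ holds and
\eqref{eq:main} fails for a given $k$ is at most $12e^{-z}+\delta_k$. Both claims
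follow from $\Pp(\mathcal E^c)\leq\delta$ and $\sum_k\delta_k\leq\delta$.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's method in the following form. Take two mixtures of laws from the
class whose total variation distance is at most $1/2$. Suppose that the change
points of every component of the first are at distance at least $2x$ from those
of every component of the second, in the metric under consideration. Then any
estimator has error at least $x$, with probability at least $1/4$, under some
component. We also use $\operatorname{TV}\leq\sqrt{\chi^2}/2$.

\medskip\noindent\textbf{Step 1: A change in one hidden direction.}
The construction follows the moment-matching idea of \citet{DKS2017}. Let
$\varphi$ be the standard normal density and $\mathsf L_p$ the Legendre
polynomial of degree $p$. Let $g$ be the positive multiple of
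$\mathsf L_p\mathbf 1_{[-1,1]}/\varphi$ with $\sup\abs g=1$. Then
\[
\int y^ig(y)\varphi(y)\,dy=0\quad(0\leq i<p),\qquad
\beta:=\int y^pg(y)\varphi(y)\,dy>0.
\]
Put $c_0=2^{-p-1}\beta$ and $\varepsilon=2^p\kappa/(\beta\sigma^p)\leq1/2$. Let
$F_0$ be the law of $\sigma Z/2$, where $Z\sim N(0,I_D)$. For $v\in\Sph^{D-1}$,
let $F_v$ have density $1+\varepsilon g(2v^\top x/\sigma)$ with respect to $F_0$.
This density lies in $[1/2,3/2]$, and a standard normal variable has $L^q$ norm
at most $\sqrt q$. Both laws thus satisfy Assumption~\ref{ass:data}(A), and the
$\chi^2$ divergence between them is at most $2\varepsilon^2$ in either direction.

The conditional expectation of a polynomial in $Z$ given $v^\top Z$ is a
polynomial of no larger degree. So $F_v$ and $F_0$ have the same moments below
order $p$. Reading off the coefficient of $(v^\top Z)^p$ gives, for
$w_0\in\R$ and $w\in\R^D$,
\[
\E_{F_v}(w_0+w^\top X)^p-\E_{F_0}(w_0+w^\top X)^p
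=\varepsilon\beta(\sigma w^\top v/2)^p=\kappa(w^\top v)^p.
\]
A switch between $F_0$ and $F_v$ is therefore a jump of size $\kappa$.

\medskip\noindent\textbf{Step 2: Part (a).}
Choose $c$ so that $\Delta\varepsilon^2\leq\{D+\log(n/\Delta)\}/210$. We
construct a mixture whose components have all their changes in $(0,n/4]$, and
whose $\chi^2$ divergence from $F_0^{\otimes n}$ is at most $1/4$. Its time
reversal has the same divergence and has all its changes in $[3n/4,n)$. The two
mixtures are then within $1/2$ in total variation, which proves (a).

Suppose first that $\log(n/\Delta)\leq20D$, so that
$\Delta\varepsilon^2\leq D/10$. Mix
$F_v^{\otimes\Delta}\otimes F_0^{\otimes(n-\Delta)}$ over $v$ uniform on
$\{\pm D^{-1/2}\}^D$. The Hermite expansion of $g$ starts at degree $p\geq2$, so
$\abs{\E g(v^\top Z)g(v'^\top Z)}\leq(v^\top v')^2$. For independent $v,v'$, we
have $\E e^{yv^\top v'}\leq e^{y^2/(2D)}$ for all real $y$. Integrating this over
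$y\sim N(0,2\Delta\varepsilon^2)$ gives the second inequality in
\[
1+\chi^2\leq\E\exp\{\Delta\varepsilon^2(v^\top v')^2\}
\leq(1-2\Delta\varepsilon^2/D)^{-1/2}\leq5/4.
\]

Suppose next that $\log(n/\Delta)>20D$, so that
$2\Delta\varepsilon^2\leq\frac12\log(n/\Delta)$. Fix $v$ and put
$J=\lfloor n/(8\Delta)\rfloor\geq n/(16\Delta)$. Choose $i$ uniformly from
$\{1,\ldots,J\}$, and use $F_v$ on $(i\Delta,(i+1)\Delta]$ and $F_0$ elsewhere.
Under $F_0^{\otimes n}$, the $J$ likelihood ratios are independent with mean one.
Hence
\[
\chi^2\leq e^{2\Delta\varepsilon^2}/J\leq16(n/\Delta)^{-1/2}\leq16e^{-10}<1/4.
\]

\medskip\noindent\textbf{Step 3: Part (b).}
Fix $v$, and let $P_0$ alternate between $F_0$ and $F_v$, with changes at
$2k\Delta$, $k=1,\ldots,K$. Put
$\ell=\min\{\Delta,\lfloor\log(K+1)/(2\varepsilon^2)\rfloor\}$. Since
$\varepsilon\leq1/2$, the argument of the floor exceeds one, so
$\ell\geq\min\{\Delta,\log(K+1)/(4\varepsilon^2)\}$. Obtain $P_k$ from $P_0$ by
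moving the $k$th change $\ell$ steps to the right. All these laws belong to
$\mathcal P_K(\Delta,\kappa)$. The ratios $dP_k/dP_0$ depend on disjoint sets of
observations, and so
\[
\chi^2\Bigl(\frac1K\sum_{k=1}^KP_k\,\Big\Vert\,P_0\Bigr)
\leq\frac{e^{2\ell\varepsilon^2}-1}K\leq1.
\]
Le Cam's method with $x=\ell/2$ proves (b), after decreasing $c$ if necessary.
\end{proof}

\section{Auxiliary results}

We use Davydov's inequality \citep[Corollary~A.2]{HallHeyde1980}: if the real
variables $U$ and $U'$ are measurable with respect to $\mathcal F$ and
$\mathcal G$, then
\begin{align}
\abs{\operatorname{Cov}(U,U')}\leq
8\,\alpha(\mathcal F,\mathcal G)^{1/2}\norm U_{L^4}\norm{U'}_{L^4}.
\label{eq:davydov}
\end{align}
Under Assumption~\ref{ass:data}(B), summing over lags gives, for any index set
$T$ and measurable $f$,
\begin{align}
\operatorname{Var}\Bigl\{\sum_{t\in T}f(X_t)\Bigr\}
\leq C\abs T\max_{t\in T}\norm{f(X_t)}_{L^4}^2.
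\label{eq:variance}
\end{align}

\subsection{Majorities of rare events}

\begin{lemma}[Majority bound under mixing]
\label{lem:majority}
Let Assumption~\ref{ass:data}(B) hold. Let $B_1,\ldots,B_N$ be consecutive
intervals of length $b$, listed from left to right or from right to left. Let
$\mathcal A_i\in\sigma(X_t:t\in B_i)$ satisfy $\Pp(\mathcal A_i)\leq e^{-25}$.
There are $C_0,C_*\geq1$, depending only on $\gamma,b_0,b_1$, with the following
properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With $s=\lceil C_0\Gamma(N)/b\rceil$, we have
$\Pp\bigl(\sum_{i=1}^N\mathbf 1_{\mathcal A_i}\geq N/2\bigr)\leq s\,e^{-\lfloor N/s\rfloor}$.
\item For $z\geq1$, the probability that
$\sum_{i=1}^l\mathbf 1_{\mathcal A_i}\geq l/2$ for some $l$ with
$C_*z\{1+\Gamma(z)/b\}\leq l\leq N$ is at most $e^{-z}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Intersections within a residue class.}
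Part (a) is trivial if $s>N$, so let $s\leq N$. Fix a residue class of indices
modulo $s$, of size $N'\geq\lfloor N/s\rfloor$. Let $\rho(l)$ be the largest
probability of an intersection of $l$ events from this class, with $\rho(l)=0$
for $l>N'$. Among any $2l+g$ events in the class, the first $l$ and the last $l$
are separated by a lag of at least $gsb$. Thus, for $g\geq1$,
\[
\rho(2l+g)\leq\rho(l)^2+\alpha(gsb).
\]
For a large constant $C$, the lags $t_i=C2^{i/\gamma}$ satisfy
$\alpha(\ell)\leq\frac14\exp(-24\cdot2^{i+1})$ whenever $\ell\geq t_i$. Define
$l_0=1$ and $l_{i+1}=2l_i+\lceil t_i/(sb)\rceil$. Induction gives
$\rho(l_i)\leq\frac12\exp(-24\cdot2^i)$. If $2^i\leq N$, then
\[
2^{-i}l_i\leq2+\frac C{sb}\sum_{j=0}^{i-1}2^{j(1/\gamma-1)}
\leq2+\frac{C\,\Gamma(N)}{sb}\leq3,
\]
provided that $C_0$ is large.

\medskip\noindent\textbf{Step 2: Part (a).}
If $N'\geq6$, choose $i\geq0$ with $N'/12<2^i\leq N'/6$, so that
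$l_i\leq N'/2$. A union bound over subsets of size $l_i$ shows that at least half
of the events in the class occur with probability at most
$2^{N'}e^{-2N'}\leq e^{-N'}$. If $N'<6$, this probability is at most
$5e^{-25}\leq e^{-N'}$. When at least half of all $N$ events occur, the same is
true in one of the $s$ classes. This proves (a).

\medskip\noindent\textbf{Step 3: Part (b).}
Put $s_l=\lceil C_0\Gamma(l)/b\rceil$. Then $s_l\leq2C_0\log(el)$, so
$l/s_l\geq c\sqrt l$. Also,
\[
\frac l{s_l}\geq\frac12\min\left\{l,\frac{lb}{C_0\Gamma(lb)}\right\}.
\]
For the values of $l$ in (b), we have $l\geq C_*z$ and $lb\geq C_*z\Gamma(z)$.
The function $y/\Gamma(y)$ is increasing on $[1,\infty)$, and
$\Gamma\{C_*z\Gamma(z)\}\leq(2+\log C_*)\Gamma(z)$. Hence $l/s_l\geq2z$ when
$C_*$ is large. By (a), the probability in (b) is at most
\[
\sum_ls_le^{1-l/s_l}\leq e^{-z}\sum_{l\geq C_*}2C_0\log(el)\,e^{1-c\sqrt l/2},
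\]
which is at most $e^{-z}/2$ for large $C_*$.
\end{proof}

\subsection{Decoupling analytic functions of a block}

For $\xi=(\xi_1,\ldots,\xi_h)\in(\R^{D+1})^h$, write
$\abs\xi=\sum_t\norm{\xi_t}_2$. For a series
$f(x)=\sum_\xi c_\xi e^{\iu\ip\xi x}$ with countably many frequencies, define
\begin{align}
\norm f_*=\sum_\xi\abs{c_\xi}e^{\abs\xi}.
\label{eq:wiener}
\end{align}
The triangle inequality for $\abs\xi$ gives
$\norm{fg}_*\leq\norm f_*\norm g_*$. The series of finite norm thus form a Banach
algebra, in which $\norm1_*=1$ and $\sup\abs f\leq\norm f_*$.

\begin{lemma}[Replacing one block]
\label{lem:decoupling}
Let Assumption~\ref{ass:data}(A) hold, and let $Z\in\R^M$, $M=h(D+1)$, collect
$h$ of the vectors $V_t$. Let $\mathcal G$ be a sigma-field with
$\alpha(\sigma(Z),\mathcal G)\leq\alpha_0$, and let $Z'$ have the law of $Z$ and
be independent of $\mathcal G$. Let $f(x)=\sum_\xi c_\xi e^{\iu\ip\xi x}$ be a
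real-valued random function with frequencies in a fixed countable set,
$\mathcal G$-measurable coefficients, and $\norm f_*\leq3$. Then, for every
integer $R\geq1$,
\[
\abs{\E f(Z)-\E f(Z')}\leq12e^{-R}+96\,\alpha_0^{1/2}(3MR)^{110R^2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A polynomial approximation with a polynomial error bound.}
Let $q=110R^2$, which is even, and define
\[
P(x)=\operatorname{Re}\sum_{\abs\xi\leq R}c_\xi\sum_{j=0}^{q-1}\frac{(\iu\ip\xi x)^j}{j!},
\qquad
Q(x)=\sum_{\abs\xi\leq R}\abs{c_\xi}\frac{\ip\xi x^q}{q!}.
\]
The frequencies with $\abs\xi>R$ contribute at most $3e^{-R}$ to $f$. For real
$y$, the Taylor polynomial of $e^{\iu y}$ of degree $q-1$ has error at most
$y^q/q!$. Therefore
\begin{align}
\abs{f(x)-P(x)}\leq Q(x)+3e^{-R}\qquad\text{for all }x\in\R^M.
\label{eq:sandwich}
\end{align}
By \eqref{eq:moments} and Minkowski's inequality,
$\norm{\ip\xi{Z'}}_{L^q}\leq\abs\xi\sqrt{2q}$. Using the independence of $Z'$
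and $\mathcal G$, together with $q!\geq(q/e)^q$ and $2e^4<110$, we obtain
\begin{align}
\E Q(Z')\leq3\bigl(eR\sqrt{2/q}\bigr)^q\leq3e^{-q}.
\label{eq:remainder}
\end{align}

\medskip\noindent\textbf{Step 2: Comparison of polynomials.}
Each $\Pi\in\{P,Q\}$ can be written as
\[
\Pi(x)=\sum_{j=0}^q\ \sum_{i_1,\ldots,i_j=1}^M\pi_{i_1,\ldots,i_j}\,x_{i_1}\cdots x_{i_j},
\]
with real $\mathcal G$-measurable coefficients satisfying
$\abs{\pi_{i_1,\ldots,i_j}}\leq3R^j/j!$. H\"older's inequality and
\eqref{eq:moments} give $\norm{Z_{i_1}\cdots Z_{i_j}}_{L^4}\leq(8j)^{j/2}$.
Replacing $Z$ by $Z'$ changes the expectation of each term by the covariance of
its coefficient and its monomial. By \eqref{eq:davydov} and $j^{j/2}\leq j!$,
\begin{align}
\abs{\E\Pi(Z)-\E\Pi(Z')}\leq24\,\alpha_0^{1/2}\sum_{j=1}^q(3MR)^j
\leq48\,\alpha_0^{1/2}(3MR)^q.
\label{eq:polynomials}
\end{align}

\medskip\noindent\textbf{Step 3: Conclusion.}
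By \eqref{eq:sandwich},
\[
\abs{\E f(Z)-\E f(Z')}\leq\abs{\E P(Z)-\E P(Z')}+\abs{\E Q(Z)-\E Q(Z')}
+2\,\E Q(Z')+6e^{-R}.
\]
Inserting \eqref{eq:remainder} and \eqref{eq:polynomials}, and using $q\geq R$,
proves the lemma.
\end{proof}

\end{document}
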